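# A Short Proof of the Exact Phase Transitions in Model RB

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorems of Xu and Li on Model RB, a random CSP model with $n$ variables, domain size $n^\alpha$, and $rn\ln n$ constraints of arity $k\ge2$ and tightness $p$. These theorems place the phase transition at $\alpha+r\ln(1-p)=0$ when $\alpha>1/k$ and the tightness at the transition is at most $1-1/k$. We replace the asymptotic analysis of the second moment by one elementary estimate and a geometric series. By a separate argument, it is also shown that the transition stays at the same place for all constants $k\ge 2$, $\alpha>0$, $r>0$ and $0<p<1$.

## 1. Introduction

The experiments of Cheeseman, Kanefsky and Taylor (1991) drew attention to the abrupt change from solvable to unsolvable instances in random NP-complete problems. Proving where this change occurs is usually hard. For random $k$-SAT, Friedgut (1999) showed that the transition is sharp, and a long argument of Ding, Sly and Sun (2022) located it for large $k$.

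For the general constraint satisfaction problem (CSP), Williams and Hogg (1994) and Smith and Dyer (1996) studied the prediction that the transition lies where the expected number of solutions is 1. Xu and Li (2000) introduced Model RB, whose domains have size $n^\alpha$. They proved the prediction for it by the second moment method, assuming that $\alpha>1/k$ and that the tightness $p$ at the transition is at most $1-1/k$. Knuth (2015) presented the binary case as a guided exercise. More recently, Liu, Xu and Zhou (2020) weakened the assumptions to $\alpha>1/(2k-1)$ and $kp\ge-\ln(1-p)$. They showed that the second moment of the number of solutions can go no further, and asked whether smaller domains still give an exact transition. In all these proofs the main work is to estimate a sum over the number of variables on which two assignments agree.

In this paper we show that a few lines suffice for this sum under the assumptions of Xu and Li. The proof, given in Section 4, needs no Stirling approximation, no derivatives and no cases for $\alpha$. Section 5 is not needed for that proof. It uses the minimum fragments of Park and Pham (2024) to remove both assumptions, and so answers the question of Liu, Xu and Zhou for every constant $\alpha>0$.

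## 2. Definitions and Notations

A CSP instance has $n$ variables, each with a domain of $d$ values, and a list of constraints. A *constraint* consists of a set of $k$ variables, called its *scope*, and a set of *compatible* tuples of values for them. A *solution* is an assignment to all the variables that gives every constraint a compatible tuple. We write $N$ for the number of solutions and $Pr(Sat)$ for the probability that $N>0$.

Throughout, the integer $k\ge2$ and the real numbers $\alpha>0$, $r>0$ and $0<p<1$ are constants, and limits are taken as $n\to\infty$. An instance of Model RB has $d=n^\alpha$ and is generated as follows.

*Step 1. Choose $t=rn\ln n$ scopes independently and uniformly among the $k$-element sets of variables.*

*Step 2. Independently for each constraint, declare a uniformly random set of exactly $(1-p)d^k$ of its $d^k$ tuples to be compatible.*

We treat $d$, $t$ and $pd^k$ as integers. Rounding them changes $\alpha$, $r$ and $p$ by $o(1)$. This is harmless, because the estimates below rest only on strict inequalities between the parameters.

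**Definition 1.** *The similarity number $S$ of two assignments is the number of variables on which they agree. We write $s=S/n$.*

## 3. Main Results

The first two theorems are those of Xu and Li (2000).

**Theorem 1.** *Suppose that $\alpha>1/k$ and $k\ge 1/(1-p)$, and put $r_{cr}=-\alpha/\ln(1-p)$. Then $Pr(Sat)\to1$ if $r<r_{cr}$, and $Pr(Sat)\to0$ if $r>r_{cr}$.*

**Theorem 2.** *Suppose that $\alpha>1/k$ and $ke^{-\alpha/r}\ge1$, and put $p_{cr}=1-e^{-\alpha/r}$. Then $Pr(Sat)\to1$ if $p<p_{cr}$, and $Pr(Sat)\to0$ if $p>p_{cr}$.*

The third shows that their side conditions can be dropped.

**Theorem 3.** *For all constants $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$, we have $Pr(Sat)\to1$ if $\alpha+r\ln(1-p)>0$, and $Pr(Sat)\to0$ if $\alpha+r\ln(1-p)<0$.*

## 4. Proof of Theorem 1 and Theorem 2

Put $\gamma=\alpha+r\ln(1-p)$ and $c=p/(1-p)$. An assignment satisfies each constraint independently with probability $1-p$, so

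$$E(N)=d^n(1-p)^t=n^{\gamma n}.\tag{1}$$

If $r>r_{cr}$ or $p>p_{cr}$, then $\gamma<0$ and $Pr(Sat)\le E(N)\to0$.

Now let $r<r_{cr}$ or $p<p_{cr}$, so that $\gamma>0$. Then $1+c=1/(1-p)\le k$. This is assumed in Theorem 1, and in Theorem 2 it follows from $1/(1-p)<e^{\alpha/r}\le k$. The Cauchy–Schwarz inequality gives $Pr(Sat)\ge E^2(N)/E(N^2)$, so it is enough to show that $E(N^2)/E^2(N)\le1+o(1)$.

**The second moment.** Two assignments with similarity number $S$ agree on a random scope with probability $x=\binom Sk/\binom nk\le s^k$. Two distinct tuples are both compatible with probability at most $(1-p)^2$, since tuples are drawn without repetition. So both assignments satisfy a random constraint with probability at most $(1-p)x+(1-p)^2(1-x)=(1-p)^2(1+cx)$. Summing over all ordered pairs of assignments gives

$$\frac{E(N^2)}{E^2(N)}\le\sum_{S=0}^nB_SF_S,\qquad B_S=\binom nS\Big(\frac1d\Big)^S\Big(1-\frac1d\Big)^{n-S},\qquad F_S=(1+cs^k)^t.\tag{2}$$

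**One bound for all terms.** Let $1\le S\le n$. Bernoulli's inequality gives $(1+c)^{1-s}\le1+c(1-s)$. From $1+c\le k<e^{k-1}$ and $s\le e^{s-1}$ we get $(1+c)^{1-s}s^{k-1}\le1$. Therefore $(1+c)^{1-s}(1+cs^k)\le1+c(1-s)+cs=1+c$, that is,

$$1+cs^k\le(1+c)^s.\tag{3}$$

Consider $y=F_S^{1/S}=(1+cs^k)^{(r\ln n)/s}\ge1$. By (3) and by $\ln(1+cs^k)\le cs^2$, respectively,

$$y\le(1+c)^{r\ln n}=dn^{-\gamma}\qquad\text{and}\qquad \ln y\le crs\ln n.$$

The inequality $y\le1+y\ln y$ lets us use the product of these two bounds. Since $B_S\le\binom nSd^{-S}\le(e/(sd))^S$, we obtain

$$(B_SF_S)^{1/S}\le\frac{e\,(1+y\ln y)}{sd}\le\frac e{sd}+\frac{ecr\ln n}{n^\gamma}.\tag{4}$$

**The sum.** If $s>(\ln n)/d$, then the right side of (4) is at most $\varepsilon_n=e/\ln n+ecr\,n^{-\gamma}\ln n$, which tends to 0. For the remaining terms, including $S=0$, we use $F_S\le\exp(cts^k)$ and $\sum_S B_S=1$. Hence

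$$\frac{E(N^2)}{E^2(N)}\le\exp\big(cr\,n^{1-k\alpha}(\ln n)^{k+1}\big)+\sum_{S\ge1}\varepsilon_n^S .$$

The right side tends to 1 because $k\alpha>1$. This proves Theorem 1 and Theorem 2. ∎

## 5. Proof of Theorem 3

The case $\gamma<0$ follows from (1), so assume $\gamma=\alpha+r\ln(1-p)>0$. We fix the scopes and reveal the compatible tuples in a bounded number of rounds, each of which brings the instance closer to having a solution.

This method comes from Alweiss, Lovett, Wu and Zhang (2021) and Frankston, Kahn, Narayanan and Park (2021). Lemma 2 below is the minimum fragment argument of Park and Pham (2024), with size measured in variables instead of tuples. Kahn, Narayanan and Park (2021) used a bounded number of rounds, and Zhukovskii (2025) used sparse later rounds to obtain sharp thresholds. The only result we quote is the inequality of Hoeffding (1963): a binomial variable with $M$ trials exceeds its mean by at least $a>0$ with probability at most $e^{-2a^2/M}$.

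For a set $A$ of variables, let $m(A)$ be the number of constraints whose scope lies in $A$. Let $m_j$ be the maximum of $m(A)$ over $|A|=j$.

**Lemma 1.** *For every $\eta>0$ there is $0<\delta<1$ such that, with probability tending to 1,*

$$m_j\le\eta j\ln n\ \text{ for } 1\le j\le\delta n,\qquad m_j\le(r+\eta)j\ln n\ \text{ for }\delta n<j\le n.\tag{5}$$

*Proof.* Put $\lambda=3/\eta$ and choose $0<\delta<1$ with $r\delta e^\lambda\le1$. For $|A|=j$, the variable $m(A)$ is binomial with $t$ trials and mean $\mu\le t(j/n)^2=(j/n)\,rj\ln n$.

If $j\le\delta n$, then $E(e^{\lambda m(A)})\le\exp(\mu e^\lambda)\le n^j$. By Markov's inequality, $m(A)>\eta j\ln n$ has probability at most $n^{-2j}$. There are at most $n^j$ sets of size $j$, and $\sum_{j\ge1}n^{-j}\to0$.

If $j>\delta n$, then $m(A)>(r+\eta)j\ln n$ implies $m(A)>\mu+\eta\delta n\ln n$. By Hoeffding's inequality this has probability at most $\exp(-2\eta^2\delta^2n\ln n/r)=o(2^{-n})$, and there are at most $2^n$ sets. ∎

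Now fix the scopes. Regard a partial assignment as a set of variable–value pairs, and regard tuples of different constraints as different objects. An instance is then just its set $I$ of compatible tuples. A *$\rho$-random* set contains each tuple independently with probability $\rho$.

**Definition 2.** *For a partial assignment $\pi$ of a set $A$ of variables, $T(\pi)$ is the set of the $m(A)$ tuples that $\pi$ gives to the constraints with scope in $A$. We call $\pi$ a patch for $I$, of size $|A|$, if $I\cup T(\pi)$ has a solution.*

Note that $T(\pi)\cap T(\pi')=T(\pi\cap\pi')$. Every full assignment is a patch, and $I$ has a solution exactly when it has a patch of size 0.

**Lemma 2.** *Fix $I$, $0<\rho<1$ and real numbers $0\le\ell'\le\ell\le n$. Let $\sigma$ be a uniformly random assignment and $V$ an independent $\rho$-random set. The probability that $\sigma$ contains a patch for $I$ of size at most $\ell$, but no patch for $I\cup V$ of size at most $\ell'$, is at most*

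$$\sum_{\ell'<j\le\ell}\Big(\frac{e\ell}{jd}\Big)^j\rho^{-m_j}.\tag{6}$$

*Proof.* Call a set $Z$ of tuples *good* if it contains $T(\pi)$ for some patch $\pi$ for $I$ of size at most $\ell$. For each good $Z$ fix one such patch $\pi_Z$. Write $\sigma_A$ for the restriction of $\sigma$ to $A$.

Suppose that the event in the lemma occurs. Take a smallest $A$ for which $Z=V\cup T(\sigma_A)$ is good. Then $|A|\le\ell$. Also $|A|>\ell'$, because $\sigma_A$ is a patch for $I\cup V$. Moreover,

$$T(\pi_Z)\subseteq V\cup\big(T(\sigma_A)\cap T(\pi_Z)\big)=V\cup T(\sigma_A\cap\pi_Z),$$

so the minimality of $A$ forces $\sigma_A\subseteq\pi_Z$.

We take a union bound over $A$. For fixed $A$ and $\sigma$, the set $Z=V\cup T(\sigma_A)$ has the distribution of $V$ conditioned on containing $T(\sigma_A)$. That condition has probability $\rho^{m(A)}$. Averaging over $\sigma$, we get

$$Pr(Z\text{ is good and }\sigma_A\subseteq\pi_Z)\le\rho^{-m(A)}\,Pr(V\text{ is good and }\sigma_A\subseteq\pi_V).$$

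Given a good $V$, the assignment $\sigma$ is still uniform. So the expected number of $j$-element sets $A$ with $\sigma_A\subseteq\pi_V$ is $\binom{|\pi_V|}{j}d^{-j}\le(e\ell/(jd))^j$. Summing over $j$ gives (6). ∎

**The rounds.** Since $\gamma>0$, we can choose constants in the following order:

- $0<\rho_0<1-p$ such that $\varepsilon=(\alpha+r\ln\rho_0)/3$ is positive;
- an integer $K>1/\varepsilon$;
- $\rho_1=\dots=\rho_K=\rho$, where $0<\rho\le\rho_0$ and $\rho_0+K\rho<1-p$;
- $\eta=\varepsilon/\ln(1/\rho)$, and then $\delta$ from Lemma 1.

By Lemma 1 we may assume that the scopes satisfy (5). Put $\ell_0=n$ and $\ell_{i+1}=\delta n^{1-i\varepsilon}$ for $0\le i\le K$. For large $n$ and all $0\le i\le K$,

$$\ell_i/\ell_{i+1}\le n^\varepsilon,\qquad \rho_i^{-m_j}\le n^{(\alpha-2\varepsilon)j}\quad\text{for }\ell_{i+1}<j\le\ell_i.\tag{7}$$

For $i=0$ the second inequality holds because $(r+\eta)\ln(1/\rho_0)\le(\alpha-3\varepsilon)+\varepsilon$. For $i\ge1$ it holds because $\eta\ln(1/\rho)=\varepsilon<\alpha-2\varepsilon$.

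Take a uniform assignment $\sigma$ and $\rho_i$-random sets $V_i$ for $0\le i\le K$, all independent. Put $I_0=\emptyset$ and $I_{i+1}=I_i\cup V_i$. Let $G_i$ be the event that $\sigma$ contains a patch for $I_i$ of size at most $\ell_i$. The event $G_0$ always holds. Applying Lemma 2 conditionally on $I_i$ and using (7), we find

$$Pr(G_i\text{ holds and }G_{i+1}\text{ fails})\le\sum_{j\ge1}(en^{-\varepsilon})^j\to0.$$

Since $K$ is constant and $\ell_{K+1}<1$, the instance $I_{K+1}$ has a solution with probability tending to 1.

**Return to Model RB.** The set $I_{K+1}$ is $\theta$-random for a constant $\theta\le\rho_0+K\rho<1-p$. In each constraint, add or delete uniformly random tuples until exactly $(1-p)d^k$ are compatible. By symmetry, the result has the distribution of Step 2. By Hoeffding's inequality, the probability that any deletion is needed is at most $t\exp(-2(1-p-\theta)^2d^k)\to0$. Adding compatible tuples preserves solutions, so $Pr(Sat)\to1$. ∎

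## 6. The Relation between Section 4 and Earlier Proofs

The reduction to a sum over similarity numbers is due to Xu and Li (2000). Inequality (3) also follows from their convexity computation, and it appears explicitly in Liu, Xu and Zhou (2020, proof of Lemma 4.8). The proofs differ in how they estimate the sum.

Xu and Li expand the summand asymptotically using Stirling's formula, and locate the maximum of its leading exponent through a second derivative. They then evaluate the terms near $s=0$ separately for $\alpha>1$, $\alpha=1$ and $1/k<\alpha<1$. Zhao, Xu and Zheng (2008) rely on this analysis for small $s$. Liu, Xu and Zhou refer to it for $\alpha>1/k$. For smaller $\alpha$ they use four ranges of $S$ and differentiate an interpolation by Gamma functions.

The closest treatment known to us is that of Knuth (2015, Section 7.2.2.2, Exercise 203), which we describe from memory. For $k=2$ and $1/2<\alpha<1$, he reaches the sum in (2) and cuts it at a constant multiple of $n/d$. He controls the rest by finding the intervals on which the terms rise and fall.

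Thus neither (2) nor the cut near the binomial mean is new. The simplification is estimate (4). The bound $y\le dn^{-\gamma}$ alone is too weak for small $s$, and the bound $\ln y\le crs\ln n$ alone is too weak for large $s$. Their product contains the factor $sd$, which cancels the denominator in the bound for $B_S^{1/S}$. The whole tail is then dominated by one geometric series, and nothing needs to be known about the shape of the summand.

## 7. Conclusions and Future Work

Under the assumptions of Xu and Li, the exact phase transitions of Model RB follow from a single termwise bound on the second moment. This proof also retains their conclusion that $E(N^2)/E^2(N)\to1$ on the satisfiable side. The longer argument of Section 5 gives no such estimate, but it locates the transition for all constants $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$.

We have not treated domains that grow more slowly than every power of $n$, for which the argument of Section 5 would need a growing number of rounds. It would be interesting to know how slowly the domains can grow while the transition remains at $E(N)=1$.
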